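\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{informal}{Theorem}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\Ab}{\bar{\mathcal A}}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\title{A Betting Proof That Forget-Only Unlearning Needs Memorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
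\maketitle

\begin{abstract}
A forget-only unlearner must imitate retraining while seeing nothing but the
trained model and the deleted examples. Radi\'c, Singhal and Sanyal (2026)
proved that this forces the model to carry information about its training set.
We give a short proof of their theorem, with the same hypotheses and constants,
directly from the definitions. A gambler uses the unlearner to bet on the
retrained models at fair odds. With a model fixed in advance, the gambler cannot
profit on average. Averaging this fact over models and applying Jensen's
inequality gives the bound. The proof needs no chain rule, no data-processing
inequality and no Fano inequality. We also give a short proof of the
accompanying impossibility theorem, and extend the memorization bound for
thresholds to every finite unlearning parameter.
\end{abstract}

\section{Introduction}\label{sec:intro}

The owner of a trained model may be asked to withdraw some of the data behind it.
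Machine unlearning aims to honor such a request without training again
\citep{cao2015}. A learner $\A$ turns a dataset $S$ into a model $M=\A(S)$.
Later, an unlearner $\Ab$ is handed a request $U\subseteq S$ and must produce
something that resembles $\A(S\setminus U)$. The unlearner is called
\emph{forget-only} if its whole input is $(M,U)$.

\citet{radic2026} established two limits on such unlearners. The first is an
impossibility theorem for learners that give the same model on datasets whose
retrained models are far apart. The second, their main result, says how much the
model has to remember when unlearning does succeed.

\begin{informal}[\citealp{radic2026}; informal]
Suppose the model space is finite, and the unlearner is forget-only and
approximates retraining. For a random dataset $S$ and requests $U_1,\dots,U_K$
listed in any order, the retrained models $W_i=\A(S\setminus U_i)$ satisfy
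\[
 I(M;S)\ \ge\ \sum_{i=1}^K H(W_i\mid W_{<i},U_{\le i})-K\cdot\mathrm{err},
\]
where $\mathrm{err}$ is an explicit penalty for approximation.
\end{informal}

The original proof splits $I(M;S)$ into conditional mutual informations, using
data processing twice and the chain rule twice. It then removes the conditioning
from an entropy in each term, applies Fano's inequality, and differentiates the
Fano function in order to substitute an error estimate. That estimate comes from
two further lemmas. This prompts the following question.

\begin{question}
Can the memorization bound be obtained directly, without decomposing the mutual
information?
\end{question}

We do so in Section~\ref{sec:mem}. Reveal $U_1,W_1,U_2,W_2,\dots$ in turn, and
let a gambler bet on each $W_i$ at fair odds. The gambler holds a model $v$,
stakes a fixed fraction of the current wealth on the unlearner's answer
$\Ab(v,U_i)$, and spreads the rest evenly. If $v$ is fixed, the final wealth
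$Z_v$ has mean at most one. Averaging over $v$ gives
\[
 \E\left[\frac{p(M)}{p(M\mid S)}\,Z_M\right]\le1,
 \qquad\text{and hence}\qquad I(M;S)\ge\E\log Z_M .
\]
The theorem can be read off from the last inequality: the odds contribute the
entropies, and the stakes contribute the penalty. The only other ingredient is
one application of H\"older's inequality, which bounds how often the unlearner
is wrong.

The same H\"older estimate and a pigeonhole step prove the impossibility theorem
(Section~\ref{sec:imp}); the memorization proof does not depend on that section.
For thresholds, the bet gives a bound that remains informative for every finite
unlearning parameter, once the domain is large enough (Section~\ref{sec:inst}).

Both theorems are due to \citet{radic2026}, whose proofs are the only earlier
ones we know. Measuring information by a gambler's profit goes back to
\citet{kelly1956} and \citet{barron1988}, and the nearest form of our calculation
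is in \citet{hirono2015}. Our contribution is the observation that one explicit
bet yields the entire memorization theorem.

\section{Preliminaries}\label{sec:prelim}

We work in the model of \citet{radic2026}. Logarithms are natural, $0\log0=0$,
and $h(b)=-b\log b-(1-b)\log(1-b)$.

\medskip\noindent\textbf{Learning and forget-only unlearning.}
Datasets are tuples $S\in\cX^n$. A request $U\subseteq S$ is \emph{admissible} if
$|U|\le m$. The learner $\A$ maps finite datasets to a model space $\cW$, and the
unlearner $\Ab$ maps a model and a request to a model. Both may be randomized.

\medskip\noindent\textbf{R\'enyi unlearning.}
Fix $\alpha>1$ and put $\gamma=(\alpha-1)/\alpha$. If the law of $X$ has density
$L$ with respect to the law of $Y$, let
$D_\alpha(X\|Y)=\frac1{\alpha-1}\log\E[L(Y)^\alpha]$. If it has no density, let
$D_\alpha(X\|Y)=\infty$. Write
$d_\alpha(X,Y)=\max\{D_\alpha(X\|Y),D_\alpha(Y\|X)\}$.

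\begin{definition}[R\'enyi unlearning]
The pair $(\A,\Ab)$ is \emph{$(\alpha,\eps)$-RU} if
\[
 d_\alpha\bigl(\Ab(\A(S),U),\ \Ab(\A(S\setminus U),\emptyset)\bigr)\le\eps
\]
for each fixed $S\in\cX^n$ and each admissible $U$.
\end{definition}

\begin{definition}[Utility on empty requests]
When $\cW$ carries a norm $\phi$, the unlearner has
\emph{$(\phi,\Gamma)$-utility} if
$\PP[\phi(\Ab(w,\emptyset)-w)>r]\le\Gamma(r)$ for all $w\in\cW$ and $r\ge0$.
When $\cW$ is finite, it has \emph{$\eta$-utility} if
$\PP[\Ab(w,\emptyset)\ne w]\le\eta$ for all $w\in\cW$.
\end{definition}

The second condition is the first one for the zero-one metric at $r=0$, with
$\eta=\Gamma(0)$. We use R\'enyi divergence only through the following standard
estimate. For indicator functions it is the probability preservation inequality
\citep[see][]{mironov2017}.

\begin{lemma}\label{lem:holder}
If $D_\alpha(X\|Y)\le\eps$ and $f$ is measurable with values in $[0,1]$, then
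$\E f(X)\le\bigl(e^{\eps}\,\E f(Y)\bigr)^\gamma$.
\end{lemma}

\begin{proof}
By H\"older's inequality and $f^{1/\gamma}\le f$,
\[
 \E f(X)=\E[L(Y)f(Y)]
 \le\E[L(Y)^\alpha]^{1/\alpha}\,\E[f(Y)^{1/\gamma}]^{\gamma}
 \le e^{\gamma\eps}\,\bigl(\E f(Y)\bigr)^\gamma. \qedhere
\]
\end{proof}

\section{Impossibility of Forget-Only Unlearning}\label{sec:imp}

The impossibility theorem concerns datasets that the learner can barely tell
apart until a common subset is deleted.

\begin{definition}[Shared-deletion example; \citealp{radic2026}]
Let $N\ge2$, $\Delta>0$, $\delta\ge0$ and $\kappa\in[0,1]$. An
\emph{$(N,m,\Delta,\phi;\delta,\kappa)$-shared-deletion example} consists of
datasets $S_1,\dots,S_N\in\cX^n$, a request $U$ admissible for all of them, and
measurable sets $E_1,\dots,E_N\subseteq\cW$ at pairwise $\phi$-distance at least
$\Delta$, such that for all $i,j$,
\[
 d_\alpha(\A(S_i),\A(S_j))\le\delta
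 \qquad\text{and}\qquad
 \PP[\A(S_i\setminus U)\in E_i]\ge1-\kappa .
\]
\end{definition}

\begin{theorem}[\citealp{radic2026}]\label{thm:imp}
Suppose $(\A,\Ab)$ is $(\alpha,\eps)$-RU, $\Ab$ has $(\phi,\Gamma)$-utility, and
$\A$ has an $(N,m,\Delta,\phi;\delta,\kappa)$-shared-deletion example. For every
$r\in(0,\Delta/2)$ such that $u\coloneqq\kappa+\Gamma(r)\in(0,1)$,
\begin{align*}
 \eps&\ge\max\Bigl\{\log N+\tfrac1\gamma\log(1-u),\
   \tfrac1\gamma\log\tfrac{N-1}N-\log u\Bigr\}
   &&\text{if }\delta=0,\\
 \eps&\ge\max\Bigl\{\gamma(\log N-\delta)+\tfrac1\gamma\log(1-u),\
   \tfrac1{\gamma^2}\log\tfrac{N-1}N-\tfrac\delta\gamma-\log u\Bigr\}
   &&\text{if }\delta>0.
\end{align*}
\end{theorem}

Like the original, our proof is a packing argument in the style of
\citet{hardt2010}. Selecting one dataset at the start reduces all four bounds to
estimates on a single number.

\begin{proof}
The closed $r$-neighborhoods $B_j$ of the sets $E_j$ are disjoint, so the
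functions $f_j(w)=\PP[\Ab(w,U)\in B_j]$ sum to at most one. Choose $i$ with
$\E f_i(\A(S_1))\le1/N$, and let $t=\E f_i(\A(S_i))$. The unlearned model for
$S_i$ lies in $B_i$ with probability $t$. By a union bound,
$\Ab(\A(S_i\setminus U),\emptyset)$ misses $B_i$ with probability at most $u$.
Lemma~\ref{lem:holder}, applied to the indicators of $B_i$ and its complement,
gives $1-u\le(e^\eps t)^\gamma$ and $1-t\le(e^\eps u)^\gamma$. That is,
\[
 \eps\ge\max\Bigl\{-\log t+\tfrac1\gamma\log(1-u),\
 \tfrac1\gamma\log(1-t)-\log u\Bigr\}.
\]
If $\delta=0$, then $\A(S_i)$ and $\A(S_1)$ have the same law, so $t\le1/N$.
If $\delta>0$, Lemma~\ref{lem:holder} applied to $f_i$ and $1-f_i$ gives
$t\le(e^\delta/N)^\gamma$ and $\frac{N-1}N\le(e^\delta(1-t))^\gamma$.
Substituting these bounds proves the two cases.
\end{proof}

\section{Memorization for Forget-Only Unlearning}\label{sec:mem}

We now turn to the main theorem. From here on, $\cW$ is finite.

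\paragraph{Setup.}
Let $S$ have any distribution on $\cX^n$. Let $U_1,\dots,U_K$ be admissible
requests that depend on $S$, and possibly on randomness independent of that of
the algorithms. Separate runs of the learner produce $M=\A(S)$ and
$W_i=\A(S\setminus U_i)$. In particular, given $S$, the model $M$ is independent
of $(U_{\le K},W_{\le K})$. Define the history $\cH_i=(W_{<i},U_{\le i})$ and
\[
 p(v)=\PP[M=v],\qquad p(v\mid S)=\PP[M=v\mid S],\qquad
 p_i(w)=\PP[W_i=w\mid\cH_i].
\]
From information theory we need only the two definitions
\[
 I(M;S)=\E\log\frac{p(M\mid S)}{p(M)},\qquad
 H(W_i\mid\cH_i)=\E\log\frac1{p_i(W_i)} .
\]
The probabilities $p(M)$, $p(M\mid S)$ and $p_i(W_i)$ are almost surely positive.
Their logarithms are integrable because $\cW$ is finite.

\subsection{Memorization Lower Bound}\label{sec:lb}

Let $\Delta_\A$ be the supremum, over datasets $s$ and admissible requests $u$,
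of the probability that two independent runs of $\A(s\setminus u)$ disagree. It
vanishes for deterministic learners.

\begin{theorem}[\citealp{radic2026}]\label{thm:main}
Suppose $(\A,\Ab)$ is $(\alpha,\eps)$-RU and $\Ab$ has $\eta$-utility. Put
\[
 q=|\cW|,\qquad
 \bar\beta=\min\bigl\{1,\ e^{\gamma\eps}(\eta+\Delta_\A)^\gamma\bigr\},\qquad
 b=\min\bigl\{\bar\beta,\ 1-1/q\bigr\}.
\]
For every permutation $\pi$ of $[K]$,
\[
 I(M;S)\ \ge\ \sum_{i=1}^K H\bigl(W_{\pi(i)}\mid W_{\pi(<i)},U_{\pi(\le i)}\bigr)
 -K\bigl(h(b)+b\log(q-1)\bigr),
\]
where $\pi(<i)$ and $\pi(\le i)$ list the first $i-1$ and the first $i$ values of
$\pi$.
\end{theorem}

\begin{proof}
Relabel the requests so that $\pi$ is the identity. Assume $q\ge2$, since
otherwise both sides vanish. Run every call of $\Ab$ on one random seed $\xi$,
independent of $(S,M,U_{\le K},W_{\le K})$.

\smallskip\noindent\emph{The bet.}
Let $k(w,w')$ equal $1-b$ if $w=w'$, and $b/(q-1)$ otherwise. For each fixed
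$v\in\cW$, define
\[
 Z_v=\prod_{i=1}^K\frac{k\bigl(W_i,\Ab(v,U_i)\bigr)}{p_i(W_i)} .
\]
Given $(\cH_i,\xi)$, the first $i-1$ factors and the guess $\Ab(v,U_i)$ are
fixed, and $W_i$ has law $p_i$. The $i$th factor therefore has conditional mean
at most $\sum_w k(w,\Ab(v,U_i))=1$. Removing the factors from last to first gives
$\E Z_v\le1$. Given $(S,U_{\le K},W_{\le K},\xi)$, every $Z_v$ is fixed and $M$
has law $p(\cdot\mid S)$. Hence
\begin{equation}\label{eq:bet}
 \E\left[\frac{p(M)}{p(M\mid S)}\,Z_M\right]
 =\E\sum_{v:\,p(v\mid S)>0}p(v)\,Z_v\ \le\ 1 .
\end{equation}
By Jensen's inequality, the logarithm of the bracketed variable has mean at most
zero. With $\overline W_i=\Ab(M,U_i)$, this says
\begin{equation}\label{eq:log}
 I(M;S)\ \ge\ \sum_{i=1}^K H(W_i\mid\cH_i)
 +\sum_{i=1}^K\E\log k(W_i,\overline W_i).
\end{equation}

\noindent\emph{The penalty.}
Condition on $(S,U_i)$ for the moment, and let $f(w)=\PP[W_i\ne w]$. Then
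$\E f(W_i)\le\Delta_\A$ by definition. The empty request changes $W_i$ with
probability at most $\eta$, so $\E f(\Ab(W_i,\emptyset))\le\eta+\Delta_\A$.
Under this conditioning $\overline W_i$ and $W_i$ are independent, so RU and
Lemma~\ref{lem:holder} give
\[
 \PP[\overline W_i\ne W_i]=\E f(\overline W_i)\le\bar\beta .
\]
Averaging removes the conditioning. Now $1-b\ge b/(q-1)$, so a correct guess
gives the larger value of $k$. Either $b=\bar\beta$, and a wrong guess has
probability at most $b$; or $b=1-1/q$, and $k$ is constant. In both cases,
\begin{equation}\label{eq:pen}
 \E\log k(W_i,\overline W_i)\ \ge\ (1-b)\log(1-b)+b\log\frac b{q-1}
 \ =\ -h(b)-b\log(q-1).
\end{equation}
(If $b=0$, the guess is almost surely correct and both sides are zero.)
Substituting \eqref{eq:pen} into \eqref{eq:log} proves the theorem.
\end{proof}

The forget-only assumption is what makes the bet legal: once $v$ and $\xi$ are
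fixed, the guess depends only on the request, which is already on the table.

\begin{remark}[Few possible targets]\label{rem:list}
The proof works unchanged if $q\ge2$ is any integer such that every $p_i$ is
supported on at most $q$ models. Indeed, the stakes on such a support total at
most $(1-b)+(q-1)\cdot b/(q-1)=1$, whether or not it contains the guess. One may
also let $q$, and with it $b$, depend on $i$. \citet{radic2026} obtain this
refinement from a conditional form of Fano's inequality.
\end{remark}

\begin{remark}[Memorization with high probability]
Applying Markov's inequality to \eqref{eq:bet}, in place of Jensen's, gives a
tail bound. For every $t>0$, with probability at least $1-e^{-t}$,
\[
 \log\frac{p(M\mid S)}{p(M)}\ \ge\
 \sum_{i=1}^K\log\frac{k(W_i,\overline W_i)}{p_i(W_i)}-t .
\]
\end{remark}

\subsection{An Instantiation}\label{sec:inst}

\noindent\textbf{Canonical threshold learner.}
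Let the examples lie in $[N]\times\{0,1\}$. Call $\A$ a \emph{canonical threshold
learner} if there is a map $\theta$ on $\cW$ such that $\theta(\A(D))$ is the
leftmost positive point of $D$, whenever $D$ has one. The model may store
anything else besides this point, and the extra state may be random.

\begin{proposition}\label{prop:thr}
Let $n>m$ and $N=nq$, where $q\ge2$ is an integer. There is a distribution on
realizable samples of size $n$ with the following property. If $\A$ is a
canonical threshold learner with a finite model space, $(\A,\Ab)$ is
$(\alpha,\eps)$-RU, and $\Ab$ has $\eta$-utility with $\eta<1$, then
\[
 I(M;S)\ \ge\ m\bigl[\log q-h(b)-b\log(q-1)\bigr]
 \ \ge\ m\bigl[\sigma\log q-\log2\bigr],
\]
where $\sigma=e^{-\eps}(1-\eta)^{1/\gamma}$ and
$b=\min\{(e^\eps\eta)^\gamma,\ 1-\sigma,\ 1-1/q\}$.
\end{proposition}

The proof is in Appendix~\ref{app:thr}. Without the term $1-\sigma$ in the
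minimum, the first inequality is the threshold bound of \citet{radic2026}, whose
right-hand side is zero once $e^\eps\eta\ge1$. With that term, the bound is
$\Omega(m\log(N/n))$ as $N/n\to\infty$, for all fixed $\alpha>1$, $\eps<\infty$
and $\eta<1$.

\section{Related Work and Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:main} by \citet{radic2026} combines the chain rule
with Fano's inequality, a pattern familiar from lower bounds for random access
codes \citep{nayak1999}. Three choices account for the shorter argument here.
First, we analyze the unlearner on a \emph{fixed} model and bring in $M$ only
afterwards. The single inequality \eqref{eq:bet} then replaces their
decomposition into conditional mutual informations, the removal of the history,
and Fano's inequality. Second, the stakes are set by the error \emph{bound}
rather than by the true error. The penalty is then affine in the true error, so
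the monotonicity of the Fano function is never needed. Third, we apply H\"older's
inequality to the disagreement probability $f$ itself. They apply it to one event
for each model and recombine the results by concavity. The underlying split of
the error into $\eta$ and $\Delta_\A$ is theirs.

The tools behind the bet are classical. \citet{kelly1956} and \citet{barron1988}
relate the value of side information to mutual information, and
\citet{permuter2011} treat races in which the side information arrives over time.
\citet{hirono2015} prove exponential identities for a gambler's wealth that have
the same shape as \eqref{eq:bet}, and deduce growth bounds from them by Jensen's
inequality. The passage from $\E Z_v\le1$ to \eqref{eq:log} is an instance of the
easy direction of the variational formula of \citet{donsker1975}. The symmetric
kernel $k$, tuned to the true error, appears in textbook proofs of Fano's
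inequality \citep{gallager1968}.

Other work measures the information needed for deletion differently.
\citet{ghazi2023} and \citet{cherapanamjeri2025} study the space used by
learning--unlearning schemes. \citet{cheng2026} bound from below the risk of an
unlearner that has only partial information about the retained data. We use none
of these results.

Inequality \eqref{eq:bet} holds for any nonnegative stakes that total at most
one. Ours treat all wrong models alike, which suits the zero-one metric. When
utility is measured in a norm, stakes that decay with the distance from the
unlearned model are the natural choice. We leave open whether they give sharp
bounds for learners with continuous outputs.

\appendix

\section{Deferred Proof from Section~\ref{sec:inst}}\label{app:thr}

\begin{proof}[Proof of Proposition~\ref{prop:thr}]
We use a variant of the bin construction of \citet{radic2026}. Cut $[N]$ into $n$
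consecutive bins of size $q$. Draw $x_j$ uniformly from the $j$th bin,
independently over $j$, and label every point positive. For $i\le m$, let $U_i$
consist of the first $i$ examples. The leftmost point of $S\setminus U_i$ is then
$x_{i+1}$.

Fix $S$ and $i$, and let $f(w)$ be the indicator of $\theta(w)=x_{i+1}$. Utility
gives $\E f(\Ab(W_i,\emptyset))\ge1-\eta$. Apply Lemma~\ref{lem:holder} to $1-f$
and to $f$, using one direction of the RU guarantee for each. For
$\rho=\PP[\theta(\overline W_i)\ne x_{i+1}]$, this yields
\[
 \rho\le(e^\eps\eta)^\gamma
 \qquad\text{and}\qquad
 1-\eta\le\bigl(e^\eps(1-\rho)\bigr)^\gamma .
\]
Thus $\rho\le\min\{(e^\eps\eta)^\gamma,1-\sigma\}$, and the same bound holds after
averaging over $S$.

Take the seed $\xi$ and the stakes $k$ as in the proof of
Theorem~\ref{thm:main}, with the present values of $q$ and $b$, and bet on the
thresholds:
\[
 Z_v=\prod_{i=1}^m q\,k\bigl(x_{i+1},\theta(\Ab(v,U_i))\bigr).
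\]
Given $(x_1,\dots,x_i,\xi)$, the first $i-1$ factors and the $i$th guess are
fixed, and $x_{i+1}$ is uniform on its bin. The $i$th factor has conditional mean
$1$ if the guess lies in that bin, and $qb/(q-1)\le1$ if it does not. So
$\E Z_v\le1$, and \eqref{eq:bet} follows as before. Either each guess
$\theta(\overline W_i)$ is wrong with probability at most $b$, or $b=1-1/q$ and
$k$ is constant. The bound \eqref{eq:pen} therefore applies to each factor, and
Jensen's inequality gives
\[
 I(M;S)\ge\E\log Z_M\ge m\bigl[\log q-h(b)-b\log(q-1)\bigr].
\]
The second inequality of the proposition follows from $h(b)\le\log2$ and
$b\log(q-1)\le(1-\sigma)\log q$.
\end{proof}

\end{document}
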